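# A Sharp Penalty Threshold for Inexact ADMM Without Convexity, With Application to Key Node Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ding, Wen, Li, and Chen select $M$ key nodes among $N$ by an inexact alternating direction method of multipliers (IADMM), which they prove convergent for a convex objective with Lipschitz gradient. We determine exactly how much nonconvexity the unmodified method tolerates at small step sizes. Let $1\le M<N$ be an integer, and consider all objectives whose Hessian lies between $-\ell I$ and $LI$ on the set onto which IADMM projects. IADMM converges for all these objectives, from every start and for all sufficiently small steps, if and only if its penalty parameter satisfies $\rho>N\ell/2$. Convergence means square-summable residuals and, for analytic objectives, convergence of all iterates to a Karush–Kuhn–Tucker (KKT) point. The result follows from an exact threshold for the linearized augmented Lagrangian method on polytopes. If $\rho>(2N+16)\ell$, every step $\mu\le1/(\rho+L/2)$ is admissible, and the case $\ell=0$ contains the original theorem. For the control energy itself, the Lipschitz hypothesis can also be removed, given a feasible controllable start and a large penalty.

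**Index Terms**—Augmented Lagrangian, complex networks, key node selection, nonconvex optimization.

## I. INTRODUCTION

Steering a complex network requires a choice of the nodes that receive external inputs. This choice decides whether the network is controllable [2] and how much energy the control consumes [3]. Ding *et al.* [1] minimize the average energy over sets of $M$ nodes. They relax the Boolean constraints and solve the resulting convex problem by IADMM, which takes one projected gradient step per multiplier update. Their main theorem gives convergence for steps $\mu<1/(\rho+L)$, where $\rho$ is the penalty parameter and $L$ is a Lipschitz constant of the gradient. The proof needs convexity, so it does not allow a concave term that pushes the solution toward Boolean values.

IADMM is a linearized augmented Lagrangian method. For convex objectives, the results of Condat [4] and Vũ [5] allow $\mu<1/(\rho+L/2)$. He, Ma, and Yuan [6] show that, without a gradient term, the coefficient of $\rho$ can be lowered to $3/4$. For nonconvex objectives, the analysis in [7] needs a smooth unconstrained block and a range condition, whereas both blocks of IADMM are constrained. The fixed-penalty method in [8] treats smooth equality constraints under a linear independence condition, and [9] assumes a weak Minty condition.

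The closest work is that of Zhang and Luo [10], [11], who study linear equations together with a box or a polyhedron. They observe numerically that the plain method can oscillate. They restore convergence by adding a proximal term centered at an averaged iterate and by taking a small dual step. These results do not identify the penalties for which the plain method converges.

Our contributions are the following. In 1) and 2), the Hessian of the objective lies between $-\ell I$ and $LI$.

1. We find the exact penalty threshold for global convergence at small steps on a polytope. It is $\ell/\sigma^2$, where $\sigma$ is the least nonzero singular value of the equality constraints on the faces whose relative interior contains a feasible point. For IADMM it equals $N\ell/2$. No constraint qualification or strict complementarity is assumed.
2. We give an explicit range of steps when $\rho>2\chi^2\ell$, where $\chi$ is a sensitivity constant of the constraints and $\chi^2=N$ for IADMM. The factor $2$ is optimal for general polytopes.
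3. For the control energy, a feasible controllable start and a large penalty make the Lipschitz hypothesis of [1] unnecessary. The convergence is then linear on the convex relaxation.

Section II collects the tools and Section III formulates the problem. Section IV proves the convergence theorems, which Section V applies to key nodes. Section VI gives the matching counterexamples, and Section VII concludes.

## II. PRELIMINARIES

### A. Polytopes

Write $|\cdot|$ for the Euclidean norm, and $\Pi_X$ and $\mathcal N_X$ for the projection and normal cone of a convex set $X$. Let

$$X=\{x:\pi_i(x)\ge0,\ i=1,\dots,Q\},\qquad S=\{x\in X:Kx=d\}\ne\emptyset .$$

Here $X$ is bounded, and each slack $\pi_i$ is affine with gradient $-a_i$, where $|a_i|=1$. The equations are scaled so that $\|K\|=1$.

For $x\in S$, let $P_x$ be the orthogonal projector onto
$$V_x=\{\xi:\langle a_i,\xi\rangle=0\text{ whenever }\pi_i(x)=0\}.$$
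Let $\sigma\in(0,1]$ be the least nonzero singular value among the finitely many matrices $KP_x$, $x\in S$, which we assume are not all zero. Then

$$|P_xK^Tr|\ge\sigma|r|\qquad(x\in S,\ r\in KV_x).\tag{1}$$

The first lemma uses the sign-compatible decomposition of Cook *et al.* [13]. The second uses Hoffman's bound [14]: the distance to a nonempty polyhedron is at most a constant times the largest constraint violation.

**Lemma 1:** There is a constant $\chi$ such that, for all $x\in X$ and $p\in S$, some $e$ satisfies
$$x-e\in S,\qquad p+e\in X,\qquad |e|\le\chi|Kx-d|.$$

**Lemma 2:** There are $\tau_0,C_0>0$ with the following properties whenever $x\in X$, $\tau>0$, and $|Kx-d|\le\tau\le\tau_0$.

1. Some point of $S$ makes active every constraint that is active at $x$.
2. Some $\hat x\in S$ has an active set $\mathcal I$ such that $\pi_i(x)\le C_0\tau$ for $i\in\mathcal I$ and $\pi_i(x)>\tau$ for $i\notin\mathcal I$.

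*Proofs:* See Appendix A.

### B. Łojasiewicz Inequality

A point $x\in S$ is *stationary* for $f$ if $0\in\nabla f(x)+\mathcal N_S(x)$.

**Lemma 3 [15, Theorem 3.1]:** If $f$ is real analytic near a stationary point $x^*$, there are $\vartheta\in[1/2,1)$ and $C$ such that, for $x\in S$ near $x^*$,

$$|f(x)-f(x^*)|^{\vartheta}\le C\operatorname{dist}\big(0,\nabla f(x)+\mathcal N_S(x)\big).\tag{2}$$

## III. PROBLEM FORMULATION

For a network with matrix $A\in\mathbb R^{N\times N}$ and horizon $t_f>0$, the average control energy in [1] is

$$\mathcal E(b)=\operatorname{tr}H_b^{-1},\qquad H_b=\int_0^{t_f}e^{-At}\operatorname{diag}(b)\,e^{-A^Tt}\,dt .$$

Key nodes minimize $\mathcal E$ over $b\in\{0,1\}^N$ with $\mathbf 1^Tb=M$, where $1\le M<N$ is an integer. For a small $\delta_0\in(0,1)$, put
$$S_1=\{b\in[0,1]^N:\mathbf 1^Tb\ge\delta_0\},\qquad S_2=\{b:\mathbf 1^Tb=M\}.$$
IADMM for minimizing $f$ over $S_1\cap S_2$ is

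$$\begin{aligned}
b^{k+1}&=\Pi_{S_1}\big(b^k-\mu[\nabla f(b^k)+\lambda^k+\rho(b^k-z^k)]\big),\\
z^{k+1}&=\Pi_{S_2}(b^{k+1}+\lambda^k/\rho),\\
\lambda^{k+1}&=\lambda^k+\rho(b^{k+1}-z^{k+1}).
\end{aligned}\tag{3}$$

Take $X=S_1$, $K=\mathbf 1^T/\sqrt N$, $d=M/\sqrt N$, $x^k=b^k$, and $y^k=K\lambda^k$. The last two lines of (3) give $\lambda^{k+1}=K^T[y^k+\rho(Kb^{k+1}-d)]$. Hence $b^k-z^k=K^T(Kb^k-d)$ for $k\ge2$, and from then on (3) reads

$$\begin{aligned}
x^{k+1}&=\Pi_X\big(x^k-\mu[\nabla f(x^k)+K^Ty^k+\rho K^T(Kx^k-d)]\big),\\
y^{k+1}&=y^k+\rho(Kx^{k+1}-d).
\end{aligned}\tag{4}$$

This holds from $k=0$ if $z^0=b^0\in S$ and $\lambda^0$ is a multiple of $\mathbf 1$. We analyze (4), with $\rho,\mu>0$, in the general setting of Section II.

**Assumption 1:** The function $f$ is $C^2$ near $X$, and $-\ell I\preceq\nabla^2f\preceq LI$ on $X$, where $\ell,L\ge0$.

**Definition 1:** The pair $(\rho,\mu)$ is *globally convergent* if the following hold for every $f$ satisfying Assumption 1, every $x^0\in X$, and every $y^0$.

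1. The sum $\sum_k(|x^k-x^{k-1}|^2+|Kx^k-d|^2)$ is finite, and all cluster points of $(x^k)$ are stationary.
2. If $f$ is real analytic near these cluster points, then $(x^k,y^k)$ converges to a KKT pair $(x^*,y^*)$. That is, $x^*\in S$ and $-\nabla f(x^*)-K^Ty^*\in\mathcal N_X(x^*)$.

## IV. CONVERGENCE ANALYSIS

### A. Basic Estimates

Put $\varepsilon=\sqrt{\mu\rho}$, $J=\varepsilon K$, $g=\mu f$, $\hat\ell=\mu\ell$, and $\hat L=\mu L$. For $k\ge0$ define
$$c_k=\nabla g(x^k),\qquad r_k=\varepsilon(Kx^k-d),\qquad u_k=\sqrt{\mu/\rho}\,y^k+r_k .$$
For $k\ge1$ define
$$v_k=x^k-x^{k-1},\qquad \gamma_k=c_k-c_{k-1},\qquad R_k=|v_k|^2+|r_k|^2 .$$
The projection in (4) says that
$$n_k:=-v_k-c_{k-1}-J^Tu_{k-1}\in\mathcal N_X(x^k).$$
Let $\delta_k=n_{k+1}-n_k$. Since $u_k-u_{k-1}=r_k+Jv_k$, we have

$$v_{k+1}=v_k-\gamma_k-J^T(r_k+Jv_k)-\delta_k,\qquad r_{k+1}=r_k+Jv_{k+1}.\tag{5}$$

Introduce the gap
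$$\Gamma_k=\max_{x\in X}\langle n_k,x\rangle-\max_{p\in S}\langle n_k,p\rangle=\min_{p\in S}\langle n_k,x^k-p\rangle\ge0 .$$
Apply Lemma 1 to $x^k$ and a maximizer $p$, and call the resulting vector $e_k$. The inclusions $p+e_k\in X$ and $x^k-e_k\in S$ bound $\langle n_k,e_k\rangle$ above and below by $\Gamma_k$. Thus $p_k:=x^k-e_k$ maximizes $\langle n_k,\cdot\rangle$ on $S$, and

$$\langle n_k,e_k\rangle=\Gamma_k,\qquad Je_k=r_k,\qquad |e_k|\le\chi|r_k|/\varepsilon.\tag{6}$$

We also use the linearized Lagrangian
$$\Lambda_k=g(x^{k-1})+\langle c_{k-1},v_k\rangle+\langle u_{k-1},r_k\rangle+|v_k|^2+\tfrac12|r_{k-1}|^2 .$$

**Lemma 4:** Omit the index $k\ge1$, mark the index $k+1$ by $+$, and put $w=v^+-v+\gamma$. Then $0\le\langle n^+,v^+\rangle\le\langle\delta,v^+\rangle$, and

$$R^+-R=-2\langle\delta+\gamma,v^+\rangle-|Jv|^2-|v^+-v|^2+|J(v^+-v)|^2,\tag{7}$$

$$\Lambda^+-\Lambda\le\langle\gamma,v\rangle-(1-\hat\ell/2)|v|^2-\langle n^+,v^+\rangle+|r|^2+2\langle Jv,r\rangle,\tag{8}$$

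$$\Gamma^+-\Gamma\le\langle n^+,v^+\rangle-\langle w,e\rangle-|r|^2-\langle Jv,r\rangle,\tag{9}$$

$$\Big|\Lambda+\Gamma-g(p)+\langle v,e\rangle-|v|^2-\tfrac12|r-Jv|^2\Big|\le\tfrac12\max(\hat\ell,\hat L)\,|v-e|^2 .\tag{10}$$

The expression inside the bars in (10) is at least $-\hat L|v-e|^2/2$. Identity (7) uses only the linear relations (5).

*Proof:* See Appendix B.

**Lemma 5:** Suppose there are $\kappa,C>0$ such that

$$g(p_t)+\kappa\sum_{j=k}^{t-1}R_j\le g(p_k)+C(R_k+\Gamma_k)\qquad(1\le k<t).\tag{11}$$

Then both conclusions of Definition 1 hold. If (2) holds with $\vartheta=1/2$ at the cluster points, the convergence is R-linear.

*Proof:* See Appendix C.

### B. The Exact Threshold

**Theorem 1:**

(a) If $\rho>\ell/\sigma^2$, there is $\mu_0>0$, depending only on $X,K,d,\rho,\ell,L$, such that $(\rho,\mu)$ is globally convergent for all $\mu\le\mu_0$.

(b) If $\rho\le\ell/\sigma^2$ and $\mu<4/\rho$, there are a quadratic $f$ satisfying Assumption 1 and a start with $x^0\in S$ such that $Kx^k-d\not\to0$.

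For (a), we show that over a long time window the iteration behaves, on average, like a linear oscillator on a single face through a feasible point. This picture is suggested by the affine structure of limit sets of contraction semigroups [12], although we use no result from that theory.

*Proof:* Part (b) is proved in Section VI. For (a), fix $0<\eta\le1/4$, to be chosen at the end. Assume $\varepsilon\le\eta^{13}$, and set
$$h=\lceil\eta/\varepsilon\rceil,\qquad m=\lceil\eta^{-4}/\varepsilon\rceil .$$
Then $m>2h$ and $m\varepsilon^2\le2\eta^9$. In this proof, $C$ and the constants in $\lesssim$ and $O(\cdot)$ depend only on $X,K,d,\rho,\ell,L$. Constants written $C_*$ may also depend on $\eta$ and $\mu$.

The iteration is autonomous, so it suffices to prove (11) for $k=1$. Fix $t\ge2$ and put
$$\Theta=\sum_{j=1}^{t-1}R_j,\qquad B=R_1+\Gamma_1,\qquad D_j=|v_{j+1}-v_j|^2+|Jv_j|^2 .$$
Let $W_k=\{k,\dots,k+m-1\}$, and let $\bar x_k$ and $\bar r_k$ be the means of $x^j$ and $r_j$ over $W_k$.

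*Step 1: The residual grows slowly.* Assumption 1 gives $|\gamma_j|\lesssim\varepsilon^2|v_j|$ and $\langle\gamma_j,v_j\rangle\ge-(\varepsilon^2\ell/\rho)|v_j|^2$. Insert $2|\gamma||v^+-v|\le\varepsilon|v^+-v|^2+|\gamma|^2/\varepsilon$ in (7) to obtain

$$R_{j+1}-R_j\le-2\langle\delta_j,v_{j+1}\rangle-(1-2\varepsilon)D_j+(2\varepsilon^2\ell/\rho+C\varepsilon^3)|v_j|^2.\tag{12}$$

In particular $R_{j+1}\le(1+C\varepsilon^2)R_j$. It follows that

$$\begin{gathered}
R_j\lesssim R_k\quad(k\le j\le k+2m),\qquad R_j\le R_1+C\varepsilon^2\Theta\quad(j\le t),\\
\sum_{j=t}^{t+2m}R_j\lesssim\eta\Theta+C_*B.
\end{gathered}\tag{13}$$

*Step 2: Normals nearly support the whole window.* Put $\varphi_{i,j}=\langle n_i,x^i-x^j\rangle\ge0$. Fix a lag $1\le s\le m$. The sums of $v_i,r_i,\gamma_i,\delta_i$ over $j\le i<j+s$ again satisfy (5). The sum of the $\gamma_i$ is the gradient difference along the sum of the $v_i$, so the derivation of (12) applies to these sums too.

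The normal term becomes
$$\langle n_{j+s}-n_j,x^{j+s}-x^j\rangle=\varphi_{j+s,j}+\varphi_{j,j+s}.$$
The initial squared norm of the summed residual is $O(m^2R_1)$. Summing over $j$ and using Cauchy–Schwarz gives
$$\sum_{j=1}^{t+m}(\varphi_{j+s,j}+\varphi_{j,j+s})\lesssim m^2R_1+\varepsilon^2m^2\sum_{j=1}^{t+2m}R_j\lesssim\eta^{-8}\Theta+C_*B .$$
Define
$$Z_k=\frac1m\sum_{j\in W_k}\langle n_j,x^j-\bar x_k\rangle+\langle n_{k+m},x^{k+m}-\bar x_k\rangle .$$
Each of the two terms is an average of numbers $\varphi_{k+i,k+j}$ with $0\le i,j\le m$. Therefore

$$\sum_{k<t}Z_k\lesssim\eta^{-8}\Theta+C_*B.\tag{14}$$

*Step 3: Window means are nearly feasible.* Write $\omega=\sqrt{R_k}$. For $k\le j\le k+m$, relations (5), (6), and (13) give $|n_j-n_k|\lesssim m\varepsilon\omega$ and $|x^j-p_k|\lesssim m\omega$. Hence

$$\Gamma_j\le\langle n_j,x^j-p_k\rangle\le\Gamma_k+\langle n_j-n_k,x^j-p_k\rangle\le\Gamma_k+Cm^2\varepsilon R_k.\tag{15}$$

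Now apply Lemma 1 to $\bar x_k$ and $p_k$. The resulting $e$ satisfies
$$\bar x_k-e\in S,\qquad Je=\bar r_k,\qquad |e|\le\chi|\bar r_k|/\varepsilon,\qquad \langle n_k,e\rangle\le\Gamma_k .$$
Summing (5) over $W_k$ gives $n_{k+m}-n_k=-mJ^T\bar r_k+O(\omega)$. Consequently
$$\Gamma_{k+m}\le\langle n_{k+m},x^{k+m}-\bar x_k+e\rangle\le Z_k+\Gamma_k-m|\bar r_k|^2+C\omega|\bar r_k|/\varepsilon .$$
Since $m\varepsilon\ge\eta^{-4}$, Young's inequality yields
$$|\bar r_k|^2\le\frac2m(\Gamma_k-\Gamma_{k+m}+Z_k)+C\eta^8R_k .$$
Sum over $k<t'$, for any $1\le t'\le t$. Using (14), and (15) on $W_1$, we get

$$\sum_{k<t'}|\bar r_k|^2+\frac1m\sum_{j\in W_{t'}}\Gamma_j\lesssim\eta^8\Theta+C_*B.\tag{16}$$

If $t\ge m$, the choice $t'=t-m+1$ gives an index $j\in(t-m,t]$ with $\Gamma_j\lesssim\eta^8\Theta+C_*B$. If $t<m$, take $j=1$. Apply (15) from $j$ to $t$, and use (13) and $m^2\varepsilon^3\lesssim\eta$. This gives

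$$\Gamma_t\lesssim\eta\Theta+C_*B.\tag{17}$$

*Step 4: Dissipation in one window.* We claim that

$$\frac1m\sum_{j\in W_k}\big(2\sigma^2\varepsilon^2|r_j|^2-D_j\big)\lesssim\varepsilon^2\big(\eta R_k+\eta^{-6}|\bar r_k|^2+\eta^{-4}\varepsilon Z_k\big).\tag{18}$$

Let $\omega=\sqrt{R_k}$ and $\tau=\eta^3\omega/\varepsilon$. If $\omega=0$ or $|\bar r_k|>\eta^3\omega$, the claim follows from $|r_j|\lesssim\omega$. If $\tau>\tau_0$, boundedness of $X$ gives $|r_j|\lesssim\varepsilon\lesssim\eta^3\omega$, and the claim follows again.

In the remaining case, $|K\bar x_k-d|\le\tau\le\tau_0$. Take $\hat x$ and $\mathcal I$ from Lemma 2 applied to $\bar x_k$. Put $P=P_{\hat x}$ and $\xi_j=(I-P)(x^j-\hat x)$. Then $|\xi_j|\lesssim\sum_{i\in\mathcal I}\pi_i(x^j)$, and the window mean of this bound is $\sum_{i\in\mathcal I}\pi_i(\bar x_k)\lesssim\tau$.

Next write $n_j=\sum_i\lambda_{ij}a_i$, with nonnegative coefficients supported on the constraints active at $x^j$. Since $Pa_i=0$ for $i\in\mathcal I$,
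$$\langle n_j,x^j-\bar x_k\rangle=\sum_i\lambda_{ij}\pi_i(\bar x_k)\ge\tau\sum_{i\notin\mathcal I}\lambda_{ij}\ge\tau|Pn_j| .$$
We have shown that

$$\frac1m\sum_{j\in W_k}|\xi_j|\lesssim\tau,\qquad \frac1m\sum_{j\in W_k}|Pn_j|\le\frac{Z_k}{\tau}.\tag{19}$$

Let $W^\circ=\{k+h,\dots,k+m-1-h\}$. For $j\in W^\circ$, define
$$q_j=\frac{x^{j+h}-2x^j+x^{j-h}}{h^2}=\frac1{h^2}\sum_{i=j-h+1}^{j}(v_{i+h}-v_i).$$
Within $h$ steps the residual $r$ changes by $O(h\varepsilon\omega)$. So, for the indices in this sum, (5) gives
$$v_{i+h}-v_i=-(n_{i+h}-n_i)-hJ^Tr_j+O(h^2\varepsilon^2\omega).$$
Use this formula for $Pq_j$, and use $(I-P)q_j=(\xi_{j+h}-2\xi_j+\xi_{j-h})/h^2$ for the other component. By (19),

$$\frac1m\sum_{j\in W^\circ}|q_j+PJ^Tr_j|\lesssim\frac{Z_k}{\tau h}+h\varepsilon^2\omega+\frac{\tau}{h^2}\lesssim\frac{\varepsilon^2Z_k}{\eta^4\omega}+\eta\varepsilon\omega.\tag{20}$$

Because $|J^Tr_j|\lesssim\varepsilon\omega$, we have

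$$|q_j|^2-\langle r_j,Jq_j\rangle\ge2|PJ^Tr_j|^2-C\varepsilon\omega\,|q_j+PJ^Tr_j|.\tag{21}$$

Moreover, $r_j-J\xi_j=JP(x^j-\hat x)\in KV_{\hat x}$. Thus (1) gives $|PJ^Tr_j|\ge\sigma\varepsilon|r_j|-2\varepsilon^2|\xi_j|$, and so

$$|PJ^Tr_j|^2\ge\sigma^2\varepsilon^2|r_j|^2-C\varepsilon^3\omega|\xi_j|.\tag{22}$$

It remains to compare the left side of (21) with $D_j$. The sequence $q_j$ is a moving average of the increments $v_{i+1}-v_i$, so Jensen's inequality gives $\sum_{W^\circ}|q_j|^2\le\sum_{W_k}|v_{j+1}-v_j|^2$. With $\tilde v_j=(x^j-x^{j-h})/h$, we also have
$$-\langle r_j,Jq_j\rangle=|J\tilde v_j|^2+\frac{\langle r_{j-h},J\tilde v_j\rangle-\langle r_j,J\tilde v_{j+h}\rangle}{h}.$$
On summation over $W^\circ$, the fraction leaves at most $2h$ terms of size $O(\varepsilon\omega^2/h)$. Jensen's inequality gives $\sum_{W^\circ}|J\tilde v_j|^2\le\sum_{W_k}|Jv_j|^2$. Therefore

$$\sum_{j\in W^\circ}\big(|q_j|^2-\langle r_j,Jq_j\rangle\big)\le\sum_{j\in W_k}D_j+C\varepsilon\omega^2.\tag{23}$$

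Combine (19)–(23) and use $1/m\le\eta^4\varepsilon$. The $2h$ indices outside $W^\circ$ add only $O(\varepsilon^2\omega^2h/m)=O(\eta^5\varepsilon^2R_k)$. This proves (18).

*Step 5: Energy balance.* Sum (18) over $k<t$. Every index lies in at most $m$ of these windows, and every index in $[m,t-1]$ lies in exactly $m$. By (13), (14), and (16),
$$2\sigma^2\varepsilon^2\sum_{j<t}|r_j|^2\le\sum_{j=1}^{t+m}D_j+C\varepsilon^2\eta\Theta+C_*B .$$
Bound the sum of the $D_j$ by summing (12) and using (13). With $\varrho=\ell/(\rho\sigma^2)<1$, we obtain

$$\sum_{j<t}\big(|r_j|^2-\varrho|v_j|^2\big)\le C\eta\Theta+C_*B.\tag{24}$$

Put $\kappa_0=(1-\varrho)/(1+\varrho)>0$. Inequality (8) gives
$$\begin{aligned}
\Lambda_{j+1}-\Lambda_j&\le|r_j|^2-|v_j|^2+C\varepsilon R_j\\
&=-\kappa_0R_j+(1+\kappa_0)\big(|r_j|^2-\varrho|v_j|^2\big)+C\varepsilon R_j .
\end{aligned}$$
By (24), it follows that $\Lambda_t+\kappa_0\Theta\le\Lambda_1+C\eta\Theta+C_*B$. By (6) and (10), $\Lambda_j=g(p_j)-\Gamma_j+O(R_j/\varepsilon)$. Use this at $j=1$ and $j=t$, together with (13) and (17), to get
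$$g(p_t)+(\kappa_0-C\eta)\Theta\le g(p_1)+C_*B .$$
Choose $\eta$ so that $C\eta\le\kappa_0/2$, and let $\mu_0=\eta^{26}/\rho$. Then (11) holds for $\mu\le\mu_0$, and Lemma 5 completes the proof. ∎

### C. Explicit Step Sizes

The bound $\mu_0$ above is conservative. A larger penalty permits steps of the size used in the convex theory.

**Theorem 2:** The pair $(\rho,\mu)$ is globally convergent if

$$\rho>2\chi^2\ell\qquad\text{and}\qquad\mu\Big(\frac{3\rho}4+\frac L2+\frac{4\rho\ell}{\rho-2\chi^2\ell}\Big)<1.\tag{25}$$

The combination $\Lambda+2\Gamma$ below is modeled on the potential of Zhang and Luo [10]. The device producing $3/4$ comes from [6]. The point of the theorem is its dependence on $\ell$.

*Proof:* Put $q=3\varepsilon^2/4$. Condition (25) says that
$$D:=1-q-\hat L/2>0,\qquad \zeta:=1-2\chi^2\ell/\rho-4\hat\ell/D>0 .$$
Define
$$\alpha=\frac{\chi^2/\varepsilon^2+3/(2D)}{1-\zeta/2},\qquad \Phi_k=\Lambda_k+2\Gamma_k+\alpha\big(R_k-\tfrac12|Jv_k|^2\big).$$
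Then $\alpha\ge3/(2D)$, and

$$2\alpha\hat\ell=\frac{1-\zeta-\hat\ell/D}{1-\zeta/2}\le1-\frac\zeta2-\frac{\hat\ell}D.\tag{26}$$

Combine (7)–(9), using
$$|v^+-v|^2+2\langle\gamma,v^+\rangle=|w|^2-|\gamma|^2+2\langle\gamma,v\rangle$$
and $|Jv|^2+|Jv^+|^2\ge\frac12|J(w-\gamma)|^2$. The terms containing normals have a nonpositive sum, so

$$\begin{aligned}
\Phi^+-\Phi\le{}&-(1-\hat\ell/2)|v|^2-|r|^2-(2\alpha-1)\langle\gamma,v\rangle-2\langle w,e\rangle\\
&+\alpha\big(|\gamma|^2-|w|^2+\tfrac34|J(w-\gamma)|^2\big).
\end{aligned}\tag{27}$$

Let $\nu=\hat L+D<2$ and $\nu'=\nu(1-1/(2\alpha))>\hat L$. We have $\gamma=Hv$ for an averaged Hessian $H$ of $g$, and $(H+\hat\ell I)((\nu'+\hat\ell)I-H)\succeq0$. Thus $|\gamma|^2\le\nu'\langle\gamma,v\rangle+\hat\ell(\nu'+\hat\ell)|v|^2$, or equivalently
$$-(2\alpha-1)\langle\gamma,v\rangle\le-\frac{2\alpha}\nu|\gamma|^2+\Big((2\alpha-1)\hat\ell+\frac{2\alpha\hat\ell^2}{\nu}\Big)|v|^2 .$$
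After substitution in (27), the coefficient of $|v|^2$ is at most $-1+2\alpha\hat\ell+\hat\ell/D\le-\zeta/2$, by (26). The coefficient of $|\gamma|^2$ is $-\alpha\beta$, where $\beta=2/\nu-1$.

Since $\beta-q-q\beta=D/\nu>0$, the number $\beta'=3\beta/(4(\beta-q))$ satisfies
$$0<\beta'\varepsilon^2<1,\qquad \frac{\beta'}{1-\beta'\varepsilon^2}=\frac{3(2-\nu)}{4D}\le\frac3{2D}.$$
Young's inequality gives $\frac34|J(w-\gamma)|^2\le\beta'|Jw|^2+\beta|\gamma|^2$. The remaining terms in $w$ obey
$$\begin{aligned}
-2\langle w,e\rangle-\alpha\langle w,(I-\beta'J^TJ)w\rangle
&\le\alpha^{-1}\langle e,(I-\beta'J^TJ)^{-1}e\rangle\\
&\le\alpha^{-1}\Big(|e|^2+\frac3{2D}|Je|^2\Big)\le(1-\zeta/2)|r|^2,
\end{aligned}$$
where the last step uses (6). We conclude that

$$\Phi_{k+1}\le\Phi_k-\tfrac\zeta2R_k.\tag{28}$$

For a lower bound on $\Phi$, note that $\alpha|r|^2\ge|e|^2$. Also $\alpha(1-\varepsilon^2/2)\ge1/(2D)$, because $\varepsilon^2<4/3$. Lemma 4 then gives

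$$\begin{aligned}
\Phi-g(p)&\ge(1-\hat L/2)(|e|^2+|v|^2)+(\hat L-1)\langle v,e\rangle+\frac{|v|^2}{2D}\\
&\ge D|e|^2-|v||e|+\frac{|v|^2}{2D}\ge0.
\end{aligned}\tag{29}$$

Finally, (10) gives $\Phi_k\le g(p_k)+\Gamma_k+CR_k$ with $C$ independent of $k$. Summing (28) proves (11), and Lemma 5 applies. ∎

## V. APPLICATION TO KEY NODE SELECTION

### A. The Threshold of IADMM

**Corollary 1:** Consider IADMM with an integer $1\le M<N$ and the objectives of Assumption 1 on $S_1$.

1. The pair $(\rho,\mu)$ is globally convergent for all sufficiently small $\mu$ if and only if $\rho>N\ell/2$.
2. It is globally convergent whenever $\rho>(2N+16)\ell$ and $\mu\le1/(\rho+L/2)$.

*Proof:* If $b\in S$ has $j$ fractional coordinates, then $\|KP_b\|^2=j/N$. Integrality of $M$ excludes $j=1$, while $j=2$ occurs. Hence $\sigma^2=2/N$, and Theorem 1 gives 1).

For 2), we check that Lemma 1 holds with $\chi=\sqrt N$. Let $b\in S_1$ and $p\in S$. If $\mathbf 1^Tb\ge M$, keep the positive entries of $b-p$, set the others to zero, and scale down until the sum is $\mathbf 1^Tb-M$. Otherwise do the same with the negative entries. Call the result $e$.

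The coordinates of $b-e$ and $p+e$ lie between those of $b$ and $p$, and their sums are $M$ and $\mathbf 1^Tb$. Also $|e|\le\|e\|_1=\sqrt N|Kb-d|$. Finally, $\rho>(2N+16)\ell$ implies $4\rho\ell/(\rho-2N\ell)<\rho/4$, so (25) holds. ∎

**Remark 1:** Suppose, as in [1], that $\nabla\mathcal E$ is $L$-Lipschitz on $S_1$. Then $\mathcal E$ is analytic and convex there, so part 2) with $\ell=0$ contains [1, Theorem 1]. The corollary also covers
$$f_\theta(b)=\mathcal E(b)+\theta\sum_ib_i(1-b_i),\qquad\theta\ge0,$$
with $\ell=2\theta$. For this objective, $\rho>N\theta$ suffices at small steps.

If $2\theta>L$, then $f_\theta$ is strictly concave. Its local minimizers on $S$ are then Boolean, and its global minimizers are the optimal key node sets. Our results guarantee a KKT limit, which need not be a minimizer.

### B. Networks Without a Lipschitz Constant

The Lipschitz hypothesis requires $H_b\succ0$ throughout $S_1$. Since $S_1$ contains the coordinate vectors, every node would have to control the network alone. The next result holds for every network.

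**Corollary 2:** Let $f=f_\theta$, $\lambda^0=0$, and $z^0=b^0\in S$ with $H_{b^0}\succ0$, for example $b^0=(M/N)\mathbf 1$. There is $\rho_0$, depending on the problem and on $b^0$, such that for all $\rho\ge\rho_0$ and $\mu\le1/\rho$, IADMM is well defined and converges to a KKT point. If $\theta=0$, it converges R-linearly to a primal–dual solution of the convex relaxation.

*Proof:* See Appendix D.

## VI. COUNTEREXAMPLES

### A. Proof of Theorem 1(b)

Choose $\hat x\in S$ attaining $\sigma$, with active set $\mathcal I$ and $P=P_{\hat x}$. Choose a unit vector $\xi\in V_{\hat x}$ with $PK^TK\xi=\sigma^2\xi$. Put
$$\hat n=\sum_{i\in\mathcal I}a_i,\qquad f(x)=-\frac{\rho\sigma^2}2|P(x-\hat x)|^2-\langle\hat n,x\rangle .$$
Assumption 1 holds because $\rho\sigma^2\le\ell$.

If $x^k=\hat x+\alpha_k\xi$ and $y^k=\beta_kK\xi$, the point projected in (4) is
$$\hat x+(\alpha_k-\mu\sigma^2\beta_k)\xi+\mu\big[\hat n-(\beta_k+\rho\alpha_k)(I-P)K^TK\xi\big].$$
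For small $(\alpha_k,\beta_k)$, the bracket is a nonnegative combination of the $a_i$, $i\in\mathcal I$, and the projection removes it. Therefore
$$\alpha_{k+1}=\alpha_k-\mu\sigma^2\beta_k,\qquad \beta_{k+1}=\beta_k+\rho\alpha_{k+1}.$$
This map has determinant $1$ and trace $2-\mu\rho\sigma^2\in(-2,2)$, so it is similar to a rotation. Take $\alpha_0=0$ and a sufficiently small $\beta_0\ne0$. The orbit stays small and stays away from the origin. Since $\alpha_k\to0$ would force $\beta_k\to0$, the residual $\alpha_kK\xi$ does not tend to zero. ∎

### B. Large Steps Need a Larger Penalty

Let $X=[-1,1]^2$, $K=(1,0)$, and $d=0$, so that $\chi=\sigma=1$. Suppose that
$$1<\mu L<2,\qquad\mu\rho\le1,\qquad\ell<\rho<\mu L\ell .$$
Let $g(x)=x^THx/2$, where $H$ is symmetric with eigenvalues $\hat L$ and $-\hat\ell$, and $H_{22}=a\in[0,\hat L]$. Near the origin, (4) is linear. Its eigenvalues are $1+s$, where
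$$s(s+\hat L)(s-\hat\ell)+\varepsilon^2(1+2s)(s+a)=0 .$$

At $a=0$ there is a root $s>0$, because $\varepsilon^2<\hat L\hat\ell$. At $a=\hat L$ the eigenvalues are $1-\hat L$ and the roots of
$$z^2-(2-2\varepsilon^2+\hat\ell)z+1-\varepsilon^2+\hat\ell .$$
This quadratic is positive at $z=\pm1$ and has constant term in $(0,1)$, so all three eigenvalues lie inside the unit circle.

By continuity, some $a>0$ gives an eigenvalue of modulus one. It differs from $1$, since $\varepsilon^2a\ne0$. The corresponding small real orbits have increments that do not tend to zero.

Now take $\mu L$ and $\rho/\ell$ close to $2$, and let $\mu\ell\to0$. This shows that $2\chi^2$ in (25) cannot be replaced by $c\chi^2$ with a universal $c<2$. It also shows that Theorem 1(a) does not extend to all steps $\mu<1/(\rho+L/2)$.

## VII. CONCLUSION

At small steps, the only obstruction to global convergence of the linearized augmented Lagrangian method over the class in Assumption 1 is a linear oscillation on a face through a feasible point. For IADMM this gives the exact condition $\rho>N\ell/2$. A penalty larger by a constant factor allows the whole step range of the original convex theorem. We do not know whether $\rho>N\ell/2$ alone suffices throughout that range.

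## APPENDIX A: PROOFS OF LEMMAS 1 AND 2

*Lemma 1.* Let $G$ be the matrix whose rows are the $a_i^T$ and the rows of $K$. Consider the cone of vectors $\xi$ for which each entry of $G\xi$ is zero or has the sign of the corresponding entry of $G(x-p)$. Only finitely many such cones occur. Fix a finite set of generators for each.

Write $x-p=\sum_jt_j\xi_j$ in terms of these generators, with $t_j\ge0$. Let $e$ be the sum of the terms with $K\xi_j\ne0$. Then $Ke=Kx-d$. No cancellation occurs, so $\|Ke\|_1=\sum_jt_j\|K\xi_j\|_1$. This gives $|e|\le\chi|Ke|$ with a uniform $\chi$. Each $\langle a_i,e\rangle$ lies between $0$ and $\langle a_i,x-p\rangle$, so $x-e$ and $p+e$ belong to $X$. ∎

*Lemma 2.* For an index set $\mathcal I$ and $x\in X$, put
$$S_{\mathcal I}=\{p\in S:\pi_i(p)=0,\ i\in\mathcal I\},\qquad \operatorname{res}_{\mathcal I}(x)=\max\big(\{|Kx-d|\}\cup\{\pi_i(x):i\in\mathcal I\}\big).$$
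If $S_{\mathcal I}$ is empty, $\operatorname{res}_{\mathcal I}$ has a positive minimum on $X$. Let $\tau_1>0$ be smaller than all these minima. If $S_{\mathcal I}$ is nonempty, Hoffman's bound gives $\operatorname{dist}(x,S_{\mathcal I})\le c\operatorname{res}_{\mathcal I}(x)$ on $X$, with a common constant $c\ge2$. Put $C_0=c^Q$ and $\tau_0=\tau_1/C_0$.

For 1), let $\mathcal I$ be the active set of $x$. Then $\operatorname{res}_{\mathcal I}(x)\le\tau_1$, so $S_{\mathcal I}\ne\emptyset$.

For 2), one of the $Q+1$ intervals $(c^j\tau,c^{j+1}\tau]$, $0\le j\le Q$, contains no slack of $x$. For this $j$, let $\mathcal I=\{i:\pi_i(x)\le c^j\tau\}$. Then $\operatorname{res}_{\mathcal I}(x)\le c^j\tau\le\tau_1$, so some $\hat x\in S_{\mathcal I}$ satisfies $|x-\hat x|\le c^{j+1}\tau$. For $i\notin\mathcal I$ we have $\pi_i(x)>c^{j+1}\tau$, and hence $\pi_i(\hat x)>0$. Thus $\mathcal I$ is exactly the active set of $\hat x$. ∎

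## APPENDIX B: PROOF OF LEMMA 4

The normal cone inclusions give $\langle n^+,v^+\rangle\ge0\ge\langle n,v^+\rangle$, which is the first claim.

For (7), add the identities
$$|v^+|^2-|v|^2=2\langle v^+,v^+-v\rangle-|v^+-v|^2,\qquad |r^+|^2-|r|^2=2\langle r,Jv^+\rangle+|Jv^+|^2,$$
and substitute (5) in the first inner product.

For (8), add the following four relations:
$$\begin{aligned}
g(x^k)-g(x^{k-1})-\langle c_{k-1},v\rangle&\le\langle\gamma,v\rangle+\hat\ell|v|^2/2,\\
\langle u_k,r^+\rangle-\langle u_{k-1},r\rangle&=\langle J^Tu_k,v^+\rangle+\langle r+Jv,r\rangle,\\
\langle c_k+J^Tu_k,v^+\rangle+|v^+|^2&=-\langle n^+,v^+\rangle,\\
\tfrac12(|r|^2-|r_{k-1}|^2)&\le\langle Jv,r\rangle .
\end{aligned}$$

For (9), observe that
$$\Gamma^+\le\langle n^+,x^{k+1}-p_k\rangle=\langle n^+,v^+\rangle+\Gamma+\langle\delta,e\rangle,$$
and use $\delta=-w-J^T(r+Jv)$ and $Je=r$.

Finally, (6) gives $\langle u_{k-1},r\rangle+\Gamma=-\langle v+c_{k-1},e\rangle$. The expression inside the bars in (10) therefore equals
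$$g(x^{k-1})+\langle c_{k-1},p_k-x^{k-1}\rangle-g(p_k).$$
Since $p_k-x^{k-1}=v-e$, Taylor's formula gives both stated bounds. ∎

## APPENDIX C: PROOF OF LEMMA 5

Since $g$ is bounded on $S$, (11) gives $\sum_kR_k<\infty$. Hence $x^k-p_k\to0$. For large $k$, part 1) of Lemma 2 shows that $\langle n_k,\cdot\rangle$ attains its maximum over $X$ at a point of $S$, so $\Gamma_k=0$.

We have $n_k+J^Tu_{k-1}\in\mathcal N_S(p_k)$, and therefore
$$\operatorname{dist}\big(0,\nabla g(p_k)+\mathcal N_S(p_k)\big)\le|\nabla g(p_k)-c_{k-1}-v_k|\le C\sqrt{R_k}.$$
Thus all cluster points are stationary.

For large $k$, (11) gives $\limsup_tg(p_t)\le g(p_k)+CR_k$. Hence $g(p_k)$ has a limit $g_\infty$, and the tails $T_k=\sum_{j\ge k}R_j$ satisfy
$$\kappa T_k\le g(p_k)-g_\infty+CR_k .$$

We finish with the usual finite-length argument, as in [16]. The cluster set is compact, and $g=g_\infty$ on it. If $f$ is analytic near this set, a finite cover makes (2) hold there with one exponent $\vartheta$. It follows that $T_k^\vartheta\le C\sqrt{R_k}$ for large $k$.

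If some $T_k$ vanishes, the iterates are eventually constant. Otherwise, concavity gives
$$T_k^{1-\vartheta}-T_{k+1}^{1-\vartheta}\ge(1-\vartheta)R_k/T_k^\vartheta\ge(1-\vartheta)\sqrt{R_k}/C .$$
So $\sum_k\sqrt{R_k}<\infty$, and both $x^k$ and $y^k$ converge. Passing to the limit in $n_k\in\mathcal N_X(x^k)$ gives the KKT conditions. If $\vartheta=1/2$, then $T_k\le C(T_k-T_{k+1})$, and $T_k$ decays geometrically. ∎

## APPENDIX D: PROOF OF COROLLARY 2

Put $f_0=f(b^0)$. Choose a smooth nondecreasing function $\psi$ that is the identity on $(-\infty,f_0+2]$ and is constant on $[f_0+3,\infty)$. Define $\tilde f=\psi\circ f$ where $H_b\succ0$, and give $\tilde f$ that constant value elsewhere. Since $\mathcal E(b)\to\infty$ as $H_b$ becomes singular, $\tilde f$ is smooth on $\mathbb R^N$. It satisfies Assumption 1 for some $\ell$ and $L$.

Run IADMM on $\tilde f$, with the notation of Theorem 2. For large $\rho$, uniformly in $\mu\le1/\rho$, we have $D\ge1/8$, $\zeta\ge1/2$, and $\alpha\mu=O(1/\rho)$. The initialization gives
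$$r_0=u_0=0,\qquad v_1+n_1=-c_0,\qquad 0\le\Gamma_1\le\langle n_1,v_1\rangle .$$
Hence $\Phi_1\le\mu f_0+(1+2\alpha)|c_0|^2=\mu(f_0+O(1/\rho))$.

By (28) and (29), for large $\rho$ and all $k$, we have $\tilde f(p_k)\le f_0+1$ and $R_k=O(\mu)$. By (6), $|b^k-p_k|^2=O(1/\rho)$. Uniform continuity now gives $\tilde f(b^k)\le f_0+3/2$ for all $k$, once $\rho$ is large enough.

Thus the iterates and their cluster points lie in the open set $\{\tilde f<f_0+2\}$, on which $\tilde f=f$ is analytic. They are therefore the iterates for $f$, and Theorem 2 gives convergence.

Let $\theta=0$. The map $H\mapsto\operatorname{tr}H^{-1}$ is strongly convex on bounded convex sets of positive definite matrices, since its second derivative in a symmetric direction $Y$ is at least $2\|Y\|_F^2/\|H\|^3$. All minimizers of $\mathcal E$ on $S$ therefore share one Gramian $H^*$, and they form the polytope $S^*=\{b\in S:H_b=H^*\}$.

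Write $\mathcal E^*$ for the minimum. Strong convexity and Hoffman's bound give $\operatorname{dist}(b,S^*)^2\le C(\mathcal E(b)-\mathcal E^*)$ for $b\in S$ with $H_b\succ0$. Convexity gives
$$\mathcal E(b)-\mathcal E^*\le\operatorname{dist}(b,S^*)\,\operatorname{dist}\big(0,\nabla\mathcal E(b)+\mathcal N_S(b)\big).$$
Together these prove (2) with $\vartheta=1/2$, and Lemma 5 gives the linear rate. ∎
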